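# Truthful Bandit Auctions without Rebates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pay-per-click auction with unknown click rates, $K$ advertisers bid once, and the seller shows one ad in each of $T$ rounds. Truthful mechanisms with welfare regret $\tilde O(\sqrt{KT})$ are known, but they occasionally pay an advertiser a rebate of many times its bid. Without rebates, the best known regret is $\tilde O(K^{1/3}T^{2/3})$. We give a mechanism with regret $\tilde O(\sqrt{KT})$, even for adversarial clicks, that prices every click between zero and the bid. It is exactly truthful in expectation over its own coins, for every realization of the clicks. We also determine what forbidding rebates does cost. For $K\ge3$ and stochastic clicks, if the worst-case regret is at most $R$, then the optimal regret on instances with a constant gap is $\tilde\Theta(KT/R)$. With rebates it is logarithmic in $T$. The mechanism treats bids as contexts and uses cross-learning to run the learners that other bids would have produced.

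**Keywords:** truthful mechanisms, multi-armed bandits, cross-learning, pay-per-click auctions

## 1. Introduction

A seller of ad impressions must learn which ads are clicked while eliciting what a click is worth to each advertiser. Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) showed that these tasks interfere with each other. A truthful payment depends on the clicks that an advertiser would have received at every lower bid. A lower bid would have led the seller to explore differently, and the outcome of that exploration is never observed. Under mild conditions, deterministic truthful mechanisms therefore have regret of order $T^{2/3}$.

We approach this obstacle through *cross-learning*, introduced by Balseiro, Golrezaei, Mahdian, Mirrokni and Schneider (2018). They observed that when a context is a private value, an outcome seen in one context determines the reward in all the others. One can then keep a learner for every context and update all of them from the same observations. Their purpose was to reduce the regret of a bidder whose value changes from round to round. In our problem only one context ever occurs, namely the submitted bid vector. We use the learners of the other contexts to set prices.

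### 1.1. Rebates in Pay-per-Click Auctions

Babaioff, Kleinberg and Slivkins (2015) obtained regret $\tilde O(\sqrt{KT})$ with a randomized mechanism. With a small probability $q$, their reduction lowers an advertiser's bid and then pays that advertiser $1/q-1$ times its bid for each click. The welfare loss can be of order $qT$. For fixed $K$, regret of order $\sqrt T$ thus comes with rebates of order $\sqrt T$ per click.

Wilkens and Sivan (2012) proved that this tradeoff is optimal among reductions that must work for every monotone allocation rule. Their result applies whether the variability of payments is measured by variance, by the largest absolute payment, or by the largest rebate. It does not constrain a mechanism designed for bandits, and Babaioff et al. (2014, Section 8) pose the optimal tradeoff for bandit mechanisms as an open question. To our knowledge, no exactly truthful mechanism with payments between zero and the bid was known to improve on $T^{2/3}$, even for two advertisers and stochastic clicks.

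### 1.2. Main Contributions

Call a mechanism *rebate-free* if, on every run, each advertiser pays between zero and its bid times its number of clicks. Our results are summarized in Table 1.

- **Adversarial clicks.** We design a truthful, rebate-free mechanism called PPC.CL with regret $O(\sqrt{KT}\log^{5/2}T)$. Every bandit algorithm has regret $\Omega(\sqrt{KT})$ (Auer et al. 2002). Hence, up to logarithmic factors, optimal worst-case regret requires no rebate at all.
- **Stochastic clicks.** For any target $R$ between $\sqrt{KT}$ and $T$, up to logarithmic factors, PPC.CL can be tuned to have worst-case regret $R$ and regret $\tilde O(KT/R)$ on instances with a constant gap.
- **Lower bound.** For $K\ge3$, every truthful, rebate-free mechanism with worst-case regret $R$ has regret $\Omega(KT/(R\log T))$ on an instance with gap $1/2$.

| Truthful mechanisms | Optimal worst-case regret | Constant-gap regret, given worst-case regret $R$ |
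|---|---|---|
| Deterministic (Babaioff et al. 2014) | $\tilde\Theta(K^{1/3}T^{2/3})$ | at least $(T/R)^{2-o(1)}$ |
| Randomized, with rebates (Babaioff et al. 2015) | $\tilde\Theta(\sqrt{KT})$ | $O(K\log T)$ |
| Randomized, rebate-free (this paper) | $\tilde\Theta(\sqrt{KT})$ | $\tilde\Theta(KT/R)$ for $K\ge3$ |

*Table 1. Regret under stochastic clicks. The lower bounds in the first row hold under the structural conditions of that paper.*

The main difficulty is that running the learners for all bids exactly requires exploring in a constant fraction of the rounds. We instead run them at several sampling rates, and one random variable decides which rates are available. Low rates give rough prices. The rare runs with high rates correct those prices. We show that each correction is small enough, relative to the probability of the runs that make it, to fit between zero and the bid.

### 1.3. Related Work

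Slivkins (2011) asked for a monotone allocation rule with optimal adversarial regret. A recent preprint (arXiv:2612.32604) answers this question and passes from allocation rules to mechanisms by following Babaioff et al. (2015). We do not claim monotonicity with square-root regret as new. Our contribution concerns the payments.

We borrow several techniques. Bid-independent designated rounds appear in the NewCB rule of Babaioff et al. (2015). Schneider and Zimmert (2023) discard observations to control sampling rates in cross-learning. Bubeck, Cohen and Li (2018) combine entropy with a logarithmic barrier. Removing bias by randomizing the level of approximation is developed by Rhee and Glynn (2015). Our prices use nested intervals, as do the Bernoulli factories of Nacu and Peres (2005). Dughmi et al. (2017) brought Bernoulli factories to mechanism design, in a model where samples cost no welfare.

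## 2. Model and Preliminaries

### 2.1. Bandit Mechanisms

Let $2\le K\le T$. Advertiser $i$ has a private value $v_i\in[0,1]$ per click and submits one bid in $[0,1]$. A *click table* $\rho\in\{0,1\}^{K\times T}$ is fixed in advance. In round $t$, the mechanism shows an advertiser $I_t$ and observes only $\rho_{I_t,t}$. An advertiser's utility is its value times its number of clicks, minus its payment.

**Definition 1 (Truthfulness).** A mechanism is *truthful* if, for every click table and all bids of the others, bidding $v_i$ maximizes the utility of advertiser $i$ in expectation over the mechanism's coins.

This is called weak truthfulness by Babaioff et al. (2014) and ex-post truthfulness by Babaioff et al. (2015).

Under *adversarial clicks*, the regret with truthful bids is
$$\max_j v_j\sum_t\rho_{j,t}-\mathbb E\sum_t v_{I_t}\rho_{I_t,t}.$$
Under *stochastic clicks*, the entries $\rho_{j,t}$ are independent Bernoulli variables with means $\mu_j$, and the first term is replaced by $T\max_jv_j\mu_j$. The *gap* is the difference between the two largest of the numbers $v_j\mu_j$.

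### 2.2. Parameters

Our mechanism learns during the first $H$ rounds, where $H\le2T$ is a positive multiple of $K$. If $H>T$, we append fictitious rounds without clicks. Using natural logarithms, set
$$\iota=20\log T,\qquad W=\sqrt{KH\iota},\qquad D=3000\,\iota W,\qquad \Gamma=\iota D,\qquad\delta=1/T.$$
If $\Gamma>H$, showing uniformly random ads for free satisfies all our upper bounds. We therefore assume $\Gamma\le H$. This implies $K\iota\le W$ and $T\ge10^6$. Let $M=H/K$, and let $\mathcal G=\{0,\delta,\dots,1\}$ be the bid grid.

We use the inequality of Freedman (1975) in the following form. Suppose a martingale starts at zero, has increments bounded by $B$ in absolute value, and has total conditional variance at most $V$. Then, with probability at least $1-2T^{-20}$, its absolute value never exceeds
$$\sqrt{2V\iota}+B\iota.\tag{1}$$
If there are at most $M$ increments, each bounded by $Kd$, then (1) is at most
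$$3dW.\tag{2}$$

### 2.3. From Scores to Probabilities

For $\eta\in\{1/K,\,1/(KT)\}$, define
$$g(p)=D\big(\log(1/p)+\eta/p\big).$$
This is a decreasing bijection from $(0,\infty)$ to $\mathbb R$. Let $f$ be its inverse. For a score vector $S\in\mathbb R_{\ge0}^K$, let $\nu$ solve $\sum_jf(\nu-S_j)=1$, and define
$$X_j(S)=\nu-S_j,\qquad\sigma_j(S)=f(X_j(S)),\qquad\Lambda(S)=\max_jS_j+\Gamma.$$
Thus $\sigma(S)$ is a distribution over advertisers. We measure how much a change of scores favors advertiser $i$ by
$$\mathrm{adv}_i(S',S)=(S_i'-S_i)-\max_{j\ne i}(S_j'-S_j).$$
This quantity is superadditive along a chain of score vectors, and it is at least $-2\|S'-S\|_\infty$.

**Lemma 1 (Properties of $\sigma$).** For either value of $\eta$:

(a) $\max_jS_j\le\nu\le\Lambda(S)$, and $\eta D/\sigma_j(S)\le X_j(S)\le\Lambda(S)$.

(b) If $\|S-S'\|_\infty\le w$, then $|X_j(S)-X_j(S')|\le2w$ and $|\eta/\sigma_j(S)-\eta/\sigma_j(S')|\le2w/D$.

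(c) If $\mathrm{adv}_i(S',S)\ge\zeta\ge0$, then $\sigma_i(S')-\sigma_i(S)\ge\zeta p_{\min}^2/(4D)$, where $p_{\min}$ is the smallest coordinate of $\sigma(S)$ and $\sigma(S')$.

(d) $|(\log f)'(X)|\le2\iota/(X+\Gamma)$ for all $X>-\Gamma$.

The proof is in Appendix A.1.

## 3. A Mechanism with Cross-Learning between Bids

The mechanism rounds all bids down to $\mathcal G$. We write $b$ for the rounded bid vector.

### 3.1. Learners for All Bids

Divide the first $H$ rounds into blocks $1,\dots,M$ of $K$ rounds each. Any remaining rounds form block $M+1$. In each block $n\le M$, an independent uniformly random bijection *designates* one round to each advertiser. The *probe* $a_{j,n}$ is the entry of $\rho$ for advertiser $j$ in its designated round. The probes do not depend on the bids. Let $Z_{j,n}$ and $\xi$ be further independent uniform variables on $[0,1]$.

To sample a probe at rate $1/y$, where $y\ge1$, we give it the weight $\phi(y,Z_{j,n})$, with
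$$\phi(y,z)=2y(1-yz)_+.$$
This is a smoothed form of the estimator of Balseiro et al., which divides by an observation probability averaged over contexts. Indeed, if $U$ is uniform on $[0,1]$, then $\phi(y,z)$ is the average over $U$ of $\mathbb 1\{z\le U/y\}/\mathbb E[U/y]$. For uniform $Z$, direct calculation gives
$$\mathbb E\phi(y,Z)=1,\qquad\mathbb E\phi(y,Z)^2=\tfrac43y,\qquad0\le\phi\le2y,\qquad|\phi(y,z)-\phi(y',z)|\le2|y-y'|.\tag{3}$$
The last property will keep the learners for nearby bids close to each other.

There is one *learner* for each context $c\in\mathcal G^K$ and each level $\ell\in\{0,1,\dots\}$. It starts from $\hat N^{c,\ell}_{j,1}=D$ and evolves by
$$
\begin{aligned}
S^{c,\ell}_{j,n}&=c_j\hat N^{c,\ell}_{j,n},&
p^{c,\ell}_n&=\sigma(S^{c,\ell}_n),\\
y^{c,\ell}_{j,n}&=4\max\Big\{4^\ell,\frac1{Kp^{c,\ell}_{j,n}}\Big\},\qquad&
\hat N^{c,\ell}_{j,n+1}&=\hat N^{c,\ell}_{j,n}+Ka_{j,n}\,\phi(y^{c,\ell}_{j,n},Z_{j,n}).
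\end{aligned}\tag{4}
$$
We use $\eta=1/K$ for $n\le M$. In block $M+1$ we use $\eta=1/(KT)$, and no update takes place. Higher levels use fewer probes.

Equation (4) defines every learner as a function of $(a,Z)$, whether or not the mechanism observes the probes it uses. The learner $(b,0)$ governs the allocation. We write $p_n=p_n^{b,0}$ and $\Lambda_n=\Lambda(S_n^{b,0})$.

### 3.2. Allocation

Define
$$\beta_n=\frac D{2\Lambda_n},\qquad L_n=\min\{\ell\ge0:\xi\le2^\ell\beta_n\},\qquad m_n=\min\{\ell\ge0:2^\ell\beta_n\ge1\}.$$
Then $L_n\le m_n$. Scores never decrease, so $L_n$ is nondecreasing in $n$.

Write $\mathbb E_\xi$ for expectation over $\xi$ with $(a,Z)$ fixed. Let $\varepsilon_n=4^{-L_n-1}$ and $\bar\varepsilon_n=\mathbb E_\xi\varepsilon_n$. For $n\le M$, the mechanism will show advertiser $j$ with probability
$$x_{j,n}=\frac{\varepsilon_n}K+(1-\varepsilon_n)\frac{p_{j,n}-\bar\varepsilon_n/K}{1-\bar\varepsilon_n}.\tag{5}$$
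In the last block, $x_{M+1}=p_{M+1}$. The variable $\xi$ concentrates exploration in a small fraction of the runs while leaving the average allocation equal to $p_n$.

### 3.3. Prices

Fix an advertiser $i$ and a block $n$. Write $P_\ell(u)=p_{i,n}^{(u,b_{-i}),\ell}$ and $P=P_0(b_i)$. Sums over $u$ range over $\mathcal G$. The level-$\ell$ estimate of the truthful price per click is
$$\theta_\ell=\frac\delta P\sum_{u<b_i}\big(P-P_\ell(u)\big)_+\in[0,b_i].$$
For $0\le\ell\le m_n$, let
$$\pi_\ell=\frac{\mathbb E_\xi[x_{i,n}\mathbb 1\{L_n=\ell\}]}P,\qquad\Pi_\ell=\sum_{k<\ell}\pi_k.$$
The positive numbers $\pi_\ell$ give the law of $L_n$ conditional on showing $i$.

Set $A_{m_n+1}=0$. For $\ell=m_n,\dots,0$, let $A_\ell$ be the point of the interval $[A_{\ell+1},A_{\ell+1}+b_i\pi_\ell]$ nearest to $\theta_\ell-b_i\Pi_\ell/2$. Define
$$\psi_\ell=(A_\ell-A_{\ell+1})/\pi_\ell\in[0,b_i].\tag{6}$$
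The price $\psi_\ell$ uses only the learner $(b,0)$ and learners of level at least $\ell$.

These prices will have the correct mean except on a rare event. To remove the remaining bias, define
$$\mathrm{Due}_{i,n}=\mathbb E\Big[\delta\sum_{u<b_i}\big(P-P_0(u)\big)\,\Big|\,a\Big],\qquad\mathrm{Paid}_{i,n}=\mathbb E\big[x_{i,n}\psi_{L_n}\,\big|\,a\big],$$
$$\psi^*_{i,n}=K(T-1)\big(\mathrm{Due}_{i,n}-(1-T^{-3})\,\mathrm{Paid}_{i,n}\big).\tag{7}$$
These are known functions of $b$ and of the probes in blocks before $n$.

> **PPC.CL Mechanism**
>
> Round the bids, and draw the designations, $Z$ and $\xi$. Independently choose one of two branches for the whole run.
>
> **Main branch (probability $1-1/T$).** At the start of block $n$, compute $x_n$, and set each advertiser's price per click to its value of $(1-T^{-3})\psi_{L_n}$.
> - In a round of block $n\le M$ designated to $j$, show $j$ if $Z_{j,n}\le Kx_{j,n}$. Otherwise, show an advertiser $k$ drawn with probability proportional to $(x_{k,n}-1/K)_+$.
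> - In block $M+1$, draw each ad from $x_{M+1}$.
>
> **Calibration branch (probability $1/T$).** In blocks $n\le M$, always show the designated advertiser. In block $M+1$, show uniformly random ads. Charge advertiser $i$ the price $\psi^*_{i,n}$ for each click in block $n$.

### 3.4. Incentives and Regret of PPC.CL

**Theorem 1 (Incentives of PPC.CL).** PPC.CL uses only observed clicks and is truthful. In fact, bidding one's value maximizes expected utility in each round separately. Every click has a price between zero and the bid, fixed before the ad is shown, and there are no other transfers.

**Theorem 2 (Regret of PPC.CL).**

(a) With $H=K\lceil T/K\rceil$, the regret under adversarial clicks is $O(\sqrt{KT}\log^{5/2}T)$.

(b) For every $H$, the regret under stochastic clicks is $O(T\sqrt{K/H}\,\log^{5/2}T)$. If the gap is at least $9\Gamma/H$, the regret is $O(\sqrt{KH}\log^{5/2}T)$.

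Taking $H$ of order $KT^2\log^5T/R^2$ in part (b) gives worst-case regret at most $R$. It gives regret $O(KT\log^5T/R)$ whenever the gap exceeds a constant multiple of $R/T$. Theorem 2 follows from a potential argument and is proved in Appendix A.3.

### 3.5. Proof of Theorem 1

The calibration branch observes every probe, so it can evaluate (7). We first check that the main branch also observes what it needs.

**Lemma 2 (Cross-Learning between Bids).** In the main branch:

(a) $x_n$ is a distribution, $\mathbb E_\xi x_n=p_n$, and $x_{j,n}\ge p_{j,n}/2$. Given $\xi$ and the randomness of earlier blocks, each round of block $n$ shows $j$ with probability $x_{j,n}$.

(b) At the start of block $n$, the observations determine the state of the learner $(b,0)$ and of every learner $(c,\ell)$ with $\ell\ge L_n$.

*Proof.* Part (a) is immediate for $n=M+1$. For $n\le M$, Lemma 1(a) gives
$$\bar\varepsilon_n\le\sum_{\ell\ge0}4^{-\ell-1}2^\ell\beta_n=\frac D{4\Lambda_n}\le\frac{Kp_{j,n}}4.$$
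Since $\varepsilon_n\le1/4$, equation (5) yields $x_{j,n}\ge\varepsilon_n/K+\frac9{16}p_{j,n}$. It also gives $\sum_jx_{j,n}=1$ and $\mathbb E_\xi x_n=p_n$.

In a given round, $j$ is designated and shown with probability $\min\{x_{j,n},1/K\}$. The fallback draw occurs with probability $\sum_k(1/K-x_{k,n})_+=\sum_k(x_{k,n}-1/K)_+$. It therefore contributes the remaining $(x_{j,n}-1/K)_+$.

For (b), argue by induction on the blocks. A learner uses $a_{j,k}$ only if $Z_{j,k}<1/y_{j,k}$. For the learner $(b,0)$,
$$1/y_{j,k}\le Kp_{j,k}/4\le Kx_{j,k}.$$
For $k<n$ and $\ell\ge L_n\ge L_k$,
$$1/y^{c,\ell}_{j,k}\le4^{-\ell-1}\le\varepsilon_k\le Kx_{j,k}.$$
In both cases the probe was observed. ∎

Now fix an arbitrary array of probes $a$, an advertiser $i$, and the bids $b_{-i}$. Abbreviate the learner $((u,b_{-i}),\ell)$ by $(u,\ell)$, and define
$$N_{j,n}=D+K\sum_{k<n}a_{j,k}\in[D,2H],\qquad w_\ell=10\cdot2^\ell W.$$

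**Lemma 3 (Stability).** With probability at least $1-T^{-15}$ over $Z$, the following hold for all $u\in\mathcal G$, all $j$, and all $n\le M+1$:

(a) $|\hat N^{u,0}_{j,n}-N_{j,n}|\le N_{j,n}/2$, and consequently $\Lambda(S_n^{u,0})\le4H$.

(b) $\mathrm{adv}_i(S_n^{u',0},S_n^{u,0})\ge(u'-u)N_{i,n}/4$ for all $u'>u$ in $\mathcal G$.

(c) $\|S_n^{u,\ell}-S_n^{u,0}\|_\infty\le w_\ell$ whenever $2^\ell\le16H/D$.

The proof is in Appendix A.2. Call this event $\mathcal E$. By part (b) and Lemma 1(c), $P_0(u)$ is nondecreasing in $u$ on $\mathcal E$. The next lemma is the central estimate. It bounds the error at each level by the probability that a more accurate level is available.

**Lemma 4 (Accuracy of the Prices).** On $\mathcal E$, we have $|\theta_\ell-\theta_0|\le b_i\Pi_\ell/2$ for every block $n$ and all $0\le\ell\le m_n$.

*Proof.* The claim is trivial for $\ell=0$, so let $\ell\ge1$. Write $\Lambda=\Lambda_n$ and $S=S_n^{b,0}$. Since $2^\ell<2/\beta_n=4\Lambda/D\le16H/D$, Lemma 3(c) applies. The same inequality gives $w_\ell\le\Lambda/8$. Let $\tilde P(u)=\min\{P_\ell(u),P\}$. Then
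$$|\theta_\ell-\theta_0|\le\frac\delta P\sum_{u<b_i}|\tilde P(u)-P_0(u)|.\tag{8}$$
We show that the right side is at most $16\iota b_iw_\ell/\Lambda$.

*Case 1: $S_i\ge\Lambda/2$.* Lemma 3(a) gives $b_iN_{i,n}\ge\Lambda/3$. Let $s$ be $8w_\ell/N_{i,n}$ rounded up to a multiple of $\delta$. Since $8w_\ell/N_{i,n}\ge\delta$,
$$s\le16w_\ell/N_{i,n}\le48b_iw_\ell/\Lambda.$$
Define a nondecreasing function $F$ on $\delta\mathbb Z$ by $F=P_0$ on $[0,b_i]$, $F=0$ below $0$, and $F=P$ above $b_i$.

If $u+s\le b_i$, then parts (b) and (c) of Lemma 3 give
$$\mathrm{adv}_i(S_n^{u+s,0},S_n^{u,\ell})\ge sN_{i,n}/4-2w_\ell\ge0,$$
so $P_\ell(u)\le P_0(u+s)$. In the same way, $P_\ell(u)\ge P_0(u-s)$ if $u\ge s$. Hence both $\tilde P(u)$ and $P_0(u)$ lie in $[F(u-s),F(u+s)]$ for every $u<b_i$. By telescoping,
$$\delta\sum_{u\in\delta\mathbb Z}\big(F(u+s)-F(u-s)\big)=2sP.$$
So (8) is at most $2s\le96b_iw_\ell/\Lambda$, which suffices because $\iota\ge6$.

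*Case 2: $S_i<\Lambda/2$.* Lemma 1(a) gives $X_i(S)+\Gamma\ge\Lambda-S_i>\Lambda/2$. For $u<b_i$ we have $P_0(u)\le P$, and hence $X_i(S_n^{u,0})\ge X_i(S)$. By Lemma 1(b), $X_i(S_n^{u,\ell})$ is within $2w_\ell\le\Lambda/4$ of $X_i(S_n^{u,0})$. Thus $X+\Gamma\ge\Lambda/4$ between these two values, and Lemma 1(d) gives
$$|\log P_\ell(u)-\log P_0(u)|\le16\iota w_\ell/\Lambda.$$
Replacing $P_\ell(u)$ by $\tilde P(u)$ preserves this inequality. Two numbers in $(0,P]$ differ by at most $P$ times the difference of their logarithms. The required bound on (8) follows.

Finally, Lemma 2(a) gives $\Pi_\ell\ge\frac12\Pr_\xi(L_n<\ell)=2^\ell D/(8\Lambda)$. Therefore
$$\frac{16\iota w_\ell}\Lambda=\frac{160}{3000}\cdot\frac{2^\ell D}\Lambda\le\frac{\Pi_\ell}2.\qquad∎$$

**Lemma 5 (Exact Mean).** On $\mathcal E$, we have $\mathbb E_\xi[x_{i,n}\psi_{L_n}]=\delta\sum_{u<b_i}(P-P_0(u))$.

*Proof.* Let $J_\ell=[\theta_0-b_i\Pi_\ell,\theta_0]$, with $\Pi_{m_n+1}=1$. We show by downward induction that $A_\ell\in J_\ell$. This holds for $\ell=m_n+1$ because $0\le\theta_0\le b_i$.

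Suppose $A_{\ell+1}\in J_{\ell+1}$. Then $A_{\ell+1}\le\theta_0$ and $A_{\ell+1}+b_i\pi_\ell\ge\theta_0-b_i\Pi_\ell$. So the interval $[A_{\ell+1},A_{\ell+1}+b_i\pi_\ell]$ meets $J_\ell$. By Lemma 4, the target $\theta_\ell-b_i\Pi_\ell/2$ lies in $J_\ell$. The projection $A_\ell$ lies between this target and any point of the intersection, so $A_\ell\in J_\ell$.

Since $J_0=\{\theta_0\}$, we obtain
$$\mathbb E_\xi[x_{i,n}\psi_{L_n}]=P\sum_\ell\pi_\ell\psi_\ell=PA_0=P\theta_0.$$
The positive parts in $\theta_0$ can be dropped because $P_0$ is nondecreasing. ∎

We now complete the proof of the theorem.

*Monotonicity.* On $\mathcal E$, Lemmas 1(a) and 3(a) show that all probabilities of the level-0 learners are at least $D/(4HKT)\ge T^{-2}$. Lemma 1(c), with $\zeta=\delta D/4$, then gives $P_0(u+\delta)-P_0(u)\ge T^{-5}/16$. Off $\mathcal E$ this difference is at least $-1$. Hence, for every $a$,
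$$\mathbb E[P_0(u+\delta)-P_0(u)\mid a]\ge T^{-6}.\tag{9}$$

*Range of the prices.* Prices in the main branch lie in $[0,b_i]$ by (6). For the calibration branch, (9) gives $b_iT^{-6}\le\mathrm{Due}_{i,n}\le b_i$. Both sides of the identity in Lemma 5 always lie in $[-b_i,b_i]$, so
$$|\mathrm{Due}_{i,n}-\mathrm{Paid}_{i,n}|\le2b_iT^{-15}.$$
The bracket in (7) equals $T^{-3}\mathrm{Due}_{i,n}+(1-T^{-3})(\mathrm{Due}_{i,n}-\mathrm{Paid}_{i,n})$. It follows that
$$\tfrac12b_iT^{-9}\le\mathrm{Due}_{i,n}-(1-T^{-3})\,\mathrm{Paid}_{i,n}\le2b_iT^{-3}.\tag{10}$$
Since $K\le T$, we get $0\le\psi^*_{i,n}\le b_i/2$ for every $a$.

*Truthfulness.* Fix $\rho$ and a round $t$ in block $n$. We now also average over the designations. By Lemma 2(a), a rounded bid $u$ gets advertiser $i$ shown in round $t$ with probability
$$\chi(u)=\frac1{KT}+\Big(1-\frac1T\Big)\mathbb EP_0(u).$$
This is nondecreasing by (9). Prices are fixed at the start of the block, so the expected payment in round $t$ is
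$$
\begin{aligned}
\rho_{i,t}\,\mathbb E\Big[\Big(1-\frac1T\Big)(1-T^{-3})\mathrm{Paid}_{i,n}+\frac{\psi^*_{i,n}}{KT}\Big]
&=\rho_{i,t}\Big(1-\frac1T\Big)\mathbb E\,\mathrm{Due}_{i,n}\\
&=\rho_{i,t}\,\delta\sum_{u<b_i}\big(\chi(b_i)-\chi(u)\big).
\end{aligned}
$$
Raising the rounded bid from $u$ to $u+\delta$ therefore changes the expected utility of this round by
$$\rho_{i,t}\,(v_i-u-\delta)\big(\chi(u+\delta)-\chi(u)\big).$$
This is nonnegative when $u+\delta\le v_i$ and nonpositive otherwise. The largest grid point not exceeding $v_i$ is thus optimal, and it is obtained by bidding $v_i$. ∎

## 4. Regret Lower Bound without Rebates

PPC.CL continues to explore advertisers that are clearly inferior. The next theorem shows that this is necessary. The winner's price is close to the largest expected value per impression among its competitors, and this maximum has a kink when two competitors tie. A bounded payment can reproduce the kink only if the competitors are sampled often.

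**Theorem 3 (Lower Bound without Rebates).** Let $K\ge3$ and $1\le R\le T/(64(1+\log T))$. Suppose a truthful, rebate-free mechanism has regret at most $R$ on every stochastic instance. Then its regret $R_0$ on the instance $v=(1,\dots,1)$, $\mu=(1,\frac12,\dots,\frac12)$ satisfies
$$R_0\ge\frac{(K-1)T}{512\,R\,(1+\log T)}.$$
This holds even if truthfulness is required only in expectation over the clicks as well.

*Proof.* Let $n_j$ be the number of times advertiser $j$ is shown. On the stated instance, $R_0=\frac12\sum_{j\ge2}\mathbb E_0n_j$. Fix $j\ge2$ with $\mathbb E_0n_j\le2R_0/(K-1)$.

For $|z|\le1/4$, let $\mathbb E_z$ refer to the instance with $\mu_j=\frac12+z$ and all other click rates unchanged. Since $K\ge3$, the best competitor of advertiser 1 has click rate $r_z=\frac12+z_+$.

Let $C_z(u)$ be the expected number of clicks of advertiser 1 when it bids $u$ and the others bid 1. Because $\mu_1=1$, this is also its expected number of impressions. On the instance with values $(u,1,\dots,1)$, the regret is at least $(r_z-u)C_z(u)$ if $u<r_z$. It is at least $(u-r_z)(T-C_z(u))$ if $u>r_z$. Thus
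$$\big|C_z(u)-T\,\mathbb 1\{u>r_z\}\big|\le\min\{T,\;R/|u-r_z|\}.$$
The integral of the right side over $[0,1]$ is at most $Q:=2R(1+\log T)$.

Let $Y$ be the realized utility of advertiser 1 when all values and bids equal 1. The mechanism is rebate-free, so $0\le Y\le T$, and a zero bid pays nothing. The payment identity of Myerson (1981) then states that $\mathbb E_zY=\int_0^1C_z(u)\,du$. Hence $|\mathbb E_zY-T(1-r_z)|\le Q$. For $z>0$ this gives
$$2\mathbb E_0Y-\mathbb E_zY-\mathbb E_{-z}Y\ge Tz-4Q.\tag{11}$$

The variable $Y$ is a function of the mechanism's coins and the observed clicks. If $j$ receives $s$ clicks, the likelihood ratio of these data under $z$, relative to $0$, is
$$\mathcal L_z=(1+2z)^s(1-2z)^{n_j-s}.$$
By the inequality of arithmetic and geometric means,
$$\mathcal L_z+\mathcal L_{-z}\ge2(1-4z^2)^{n_j/2}\ge2-8z^2n_j.$$
The left side of (11) therefore satisfies
$$\mathbb E_0\big[Y(2-\mathcal L_z-\mathcal L_{-z})\big]\le8Tz^2\,\mathbb E_0n_j\le\frac{16Tz^2R_0}{K-1}.$$
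Take $z=8Q/T\le1/4$. The right side of (11) is then $Tz/2$, so $R_0\ge(K-1)/(32z)$. This is the claimed bound. ∎

## 5. Implementation of the Proposed Mechanism

We count real arithmetic and the solution of a monotone equation in one variable as elementary operations. The main branch needs only the $O(KT)$ contexts that differ from $b$ in at most one coordinate. By (4) and Lemma 1(a), $\Lambda_n$ at most doubles in a block, so at most $O(T)$ levels ever arise. The main branch thus runs in polynomial time.

The expectations in (7) need not be computed. When $b_i>0$, it suffices to charge $b_i$ with probability $\psi^*_{i,n}/b_i$ and zero otherwise. Let $z$ be the bracket in (7) divided by $b_i$. Simulating the main branch on the observed probes, with fresh $Z$ and $\xi$, gives an unbiased estimate of $z$ in $[-2,1]$. This yields a coin with bias $\frac12-\frac z4$.

Huber (2016) converts a coin of unknown bias $q$ into a coin of bias $Cq$, for $C>1$, provided that $Cq\le1-\epsilon$. His procedure uses $O(C/\epsilon)$ tosses in expectation. By (10), we can apply it with $C=2$ and $\epsilon=T^{-9}/4$, and complement the result to obtain bias $z/2$. A second application, with $C=2K(T-1)$ and $\epsilon=1/2$, gives bias $\psi^*_{i,n}/b_i$. Expected payments are unchanged, and the whole mechanism runs in expected polynomial time.

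## 6. Conclusion

A truthful pay-per-click auction can attain near-optimal worst-case regret while charging each click a price between zero and the bid. Forbidding rebates does have a cost on easy instances. For $K\ge3$, the best product of worst-case regret and constant-gap regret is $KT$, up to logarithmic factors.

Our guarantees concern the range of the payments. Prices can still fluctuate by a constant fraction of the bid, and we have not minimized their variance. The lower bound uses a tie between two losing advertisers, so the constant-gap tradeoff for $K=2$ remains open.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 1

(a) Since $\sigma_j\le1$, we have $X_j=g(\sigma_j)\ge\eta D/\sigma_j>0$. This also gives $\nu\ge\max_jS_j$. Some $j$ has $\sigma_j\ge1/K$, and for that $j$,
$$\nu=S_j+g(\sigma_j)\le S_j+D(\log K+1)\le\Lambda(S).$$
Finally, $X_j\le\nu$ because $S_j\ge0$.

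(b) The value $\nu$ is nondecreasing in each score, and adding a constant to all scores adds that constant to $\nu$. So $\nu$ changes by at most $w$, and $X_j$ by at most $2w$. Both terms of $g$ are decreasing, so $D|\eta/p-\eta/p'|\le|g(p)-g(p')|$.

(c) Write $p=\sigma(S)$ and $p'=\sigma(S')$. Since $g(p_j)-g(p_i)=S_i-S_j$, and likewise for $p'$, every $j\ne i$ satisfies
$$[g(p_j')-g(p_j)]+[g(p_i)-g(p_i')]\ge\zeta.$$
If $p_i'<p_i$, this forces $p_j'<p_j$ for all $j$, which is impossible. So $d=p_i'-p_i\ge0$, and some $j\ne i$ has $p_j-p_j'\le d$. On $[p_{\min},1]$ we have $|g'|\le2D/p_{\min}^2$. Hence $\zeta\le4Dd/p_{\min}^2$.

(d) With $p=f(X)$, we have $|(\log f)'(X)|=1/(D+D\eta/p)$. Moreover, $\log(1/p)=\log(1/\eta)+\log(\eta/p)\le\iota+\eta/p$. Therefore
$$X+\Gamma\le2D\iota+2D\eta/p\le2\iota(D+D\eta/p).\qquad∎$$

### A.2. Proof of Lemma 3

With $a$ fixed, (3) shows that $\hat N_{j,n}-N_{j,n}$ is a martingale for every learner. So is the difference between the estimates of any two learners. Below we apply (1) or (2) fewer than $T^4$ times. With probability at least $1-T^{-15}$ all of these applications succeed, and we work on that event.

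(a) Fix $u$, and stop at the first index $\tau$ with $\Lambda(S_\tau^{u,0})>4H$. Before $\tau$, Lemma 1(a) gives $y\le16H/D$. The increments are therefore bounded by $B=32KH/D$. For fixed $j$ and $n$, the total conditional variance up to index $n$ is at most $BN_{j,n}$.

Since $B\iota=32W^2/D\le D/100\le N_{j,n}/100$, the bound (1) is at most $N_{j,n}/2$. If $\tau\le M+1$, taking $n=\tau$ gives $\hat N^{u,0}_{j,\tau}\le3H$ for all $j$. Then $\Lambda(S_\tau^{u,0})\le4H$, a contradiction. So the process is never stopped, and (a) follows.

(b) Fix $u<1$ and $n$, and let $B=\delta N_{i,n}$. Use unprimed symbols for the learner $(u,0)$ and primed symbols for $(u+\delta,0)$. Stop at the first $\tau$ with $\|S_\tau'-S_\tau\|_\infty>2B$.

Before $\tau$, Lemma 1(b) gives $|y'-y|\le16B/D$. By (3), the increments of $\hat N_j'-\hat N_j$ are at most $32KB/D$ in absolute value. By (2),
$$|\hat N_{j,k}'-\hat N_{j,k}|\le96BW/D\le B/8\qquad\text{for all }j\text{ and }k\le\min\{n,\tau\}.$$
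With $c'=(u+\delta,b_{-i})$, we have
$$S_{j,k}'-S_{j,k}=c_j'(\hat N_{j,k}'-\hat N_{j,k})+\delta\hat N_{i,k}\mathbb 1\{j=i\}.\tag{12}$$
By (a), this is at most $B/8+3B/2<2B$ in absolute value for the same range of $k$. Hence $\tau>n$. Applying (12) and (a) at $k=n$ gives
$$\mathrm{adv}_i(S_n',S_n)\ge B/2-2\cdot B/8=B/4.$$
Superadditivity extends this to all $u'>u$.

(c) Fix $u$ and $\ell$, and stop at the first $\tau$ with $\|\hat N_\tau^{u,\ell}-\hat N_\tau^{u,0}\|_\infty>w_\ell$. For a given advertiser and block, let $y$ and $y'$ be the values in (4) at levels $0$ and $\ell$. Put $y''=\max\{y,4^{\ell+1}\}$. The difference of the estimates is a sum of two martingales, with increments
$$Ka\big(\phi(y',Z)-\phi(y'',Z)\big)\qquad\text{and}\qquad Ka\big(\phi(y'',Z)-\phi(y,Z)\big).$$

Before $\tau$, Lemma 1(b) gives $|y'-y''|\le8w_\ell/D$. By (3) and (2), the first stopped martingale stays within $48w_\ell W/D\le w_\ell/2$ of zero.

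The second increment vanishes unless $y<y''=4^{\ell+1}$. By (3), it is bounded by $8K4^\ell$ and has conditional variance at most $11K^24^\ell$. Using (1) and $2^\ell\le16H/D$, the second martingale stays within
$$\sqrt{22}\cdot2^\ell W+128\cdot2^\ell W^2/D\le5\cdot2^\ell W=w_\ell/2$$
of zero. So the process is never stopped. Since all bids are at most 1, (c) follows. ∎

### A.3. Proof of Theorem 2

Rounding the bids costs at most 1 in regret, and so does the calibration branch. It remains to analyze the main branch with values $b$. By Lemma 2(a), its expected allocation in block $n$ is $\mathbb Ep_n$. We drop the superscript $(b,0)$.

**The first $H$ rounds.** Fix a click table, and use $\eta=1/K$ throughout this part. Let $h_n=S_{n+1}-S_n\ge0$. The conditional mean of $h_{j,n}$ is $b_j$ times the sum of $\rho_{j,t}$ over block $n$. The expected welfare in these rounds is therefore $\mathbb E\sum_{n\le M}\langle p_n,h_n\rangle$.

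Define the potential
$$\Phi(S)=\max_p\Big\{\langle p,S\rangle+D\sum_j\Big(p_j\log\frac1{p_j}+p_j+\frac{\log p_j}K\Big)\Big\},$$
where $p$ ranges over distributions with full support. The objective is concave, and its first-order conditions say that $S_j+g(p_j)$ is constant in $j$. So the maximizer is $\sigma(S)$, and
$$\Phi(S_{n+1})-\Phi(S_n)\le\langle\sigma(S_{n+1}),h_n\rangle.$$

Fix $j$ and $n$. Write $p=p_{j,n}$, $h=h_{j,n}$ and $\kappa=2h/(D+D/(Kp))$. Since $h\le8\max\{K,1/p\}$ and $D\ge16K$, we have $\kappa\le1$. Hence
$$g(p)-g((1+\kappa)p)=D\log(1+\kappa)+\frac D{Kp}\cdot\frac\kappa{1+\kappa}\ge h.$$
Because $\nu$ does not decrease, $\sigma_j(S_{n+1})\le f(g(p)-h)\le(1+\kappa)p\le(1+2h/D)p$. It follows that
$$\Phi(S_{n+1})-\Phi(S_n)\le\langle p_n,h_n\rangle+\frac2D\sum_jp_{j,n}h_{j,n}^2.\tag{13}$$
By (4), $\sum_jp_{j,n}y_{j,n}\le8$. By (3), the last terms of (13) then have total expectation at most $22KH/D\le D$.

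We have $\Phi(S_1)\le D(2+\log K)$. For any $j$, evaluating the objective at $(1-1/T)e_j+\mathbf 1/(KT)$ gives
$$\Phi(S_{M+1})\ge(1-1/T)S_{j,M+1}-D\log(KT).$$
Also $\mathbb ES_{j,M+1}\ge b_j\sum_{t\le H}\rho_{j,t}$. Summing (13) shows that the regret against every advertiser in the first $H$ rounds is $O(D\log T)=O(\Gamma)$. This proves (a), and it proves (b) when $H\ge T$.

**The remaining rounds.** Suppose that $H<T$ and the clicks are stochastic. Define
$$r_j=b_j\mu_j,\qquad r^*=\max_jr_j,\qquad\Delta_j=r^*-r_j,\qquad t_n=K(n-1),\qquad E_{j,n}=\Gamma+t_n\Delta_j/2.$$
We claim that, with probability at least $1-T^{-15}$,
$$|S_{j,n}-b_jD-t_nr_j|\le E_{j,n}\qquad\text{for all }j\text{ and }n\le M+1.\tag{14}$$
The expression inside the absolute value is a martingale. Stop at the first index at which (14) fails for some $j$. At an earlier index $k$, Lemma 1(a) gives
$$X_j(S_k)\le\Lambda(S_k)-S_{j,k}\le D+3\Gamma+\tfrac32t_k\Delta_j\le4E_{j,k},$$
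and hence $y_{j,k}\le16E_{j,k}/D$.

Up to a fixed index $n$, the stopped martingale thus has increments bounded by $32KE_{j,n}/D$ and total conditional variance at most $22KHE_{j,n}/D$. Since $E_{j,n}\ge D$, the bound (1) is at most $39WE_{j,n}/D\le E_{j,n}$. A union bound over $j$ and $n$ shows that the process is never stopped, with the claimed probability.

On (14), every $j$ with $\Delta_j\ge8\Gamma/H$ satisfies
$$\max_kS_{k,M+1}-S_{j,M+1}\ge H\Delta_j/2-3\Gamma\ge\Gamma.$$
In block $M+1$ we use $\eta=1/(KT)$, for which $g(\eta)=D(\log(KT)+1)\le\Gamma$. By Lemma 1(a), each such $j$ has $X_j\ge\Gamma$, so $p_{j,M+1}\le1/(KT)$. Together these advertisers contribute $O(1)$ to the regret. The others contribute at most $8\Gamma T/H$. The total regret is therefore $O(\Gamma T/H)$.

If the gap is at least $9\Gamma/H$, it remains at least $8\Gamma/H$ after rounding. The last block then contributes only $O(1)$, and the total regret is $O(\Gamma)$. ∎
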